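# Totally Unimodular Formulations of Spanning Tree Problems Need Many Variables or Large Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the minimum spanning tree problem can be written as a small linear program with a totally unimodular matrix. Suppose the spanning tree polytope of the complete graph on $n$ nodes is an affine image of $\{x\ge 0: Ax=b\}$, with $A$ totally unimodular and $b$ integer. We prove that the number of variables plus $\|b\|_1$ is at least $2^{cn^{1/3}}$, for an absolute constant $c>0$. Bounds of the same form follow for trees with $K$ links at a given node (with $n-K$ in place of $n$) and for order-constrained one-trees. On planar graphs, by contrast, the problem with $K$ links at a node is a transportation problem of linear size.

## 1. Introduction

There are two classical explanations for a combinatorial problem being solvable as a linear program. One is the greedy algorithm, which accounts for spanning trees and matroids [4]. The other is total unimodularity [10], which accounts for shortest paths, assignments, minimum cost flows and minimum cuts. The usual constraints for spanning trees are not totally unimodular, but auxiliary variables can change a formulation greatly. With them Martin [12] described the spanning trees of the complete graph by $O(n^3)$ inequalities. For planar graphs, Temperley's correspondence between trees and matchings [16] and Williams' model [18] (see also [17]) turn the problem into an assignment problem of linear size.

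Glover and Klingman [7] studied the problem P(K) of finding a minimum weight spanning tree in which node 0 has order $K$, that is, exactly $K$ incident edges. They solved it by exchanges that closely resemble the pivots of the network simplex method. They also remarked, without proof, that it has "no LP network equivalent."

Later work supports such a remark in restricted models. Fiorini and Pashkovich [5] proved exponential lower bounds for uncapacitated flow formulations of matchings and tours, and asked for bounds when capacities are allowed. Jukna and Seiwert [11] showed that pure dynamic programming needs $2^{\Omega(\sqrt n)}$ operations for spanning trees. Grochow [8] ruled out monotone reductions of several problems to the permanent, using lower bounds for arbitrary linear programs. That route is closed for spanning trees, where arbitrary linear programs of cubic size exist and a nearly cubic lower bound is known [14].

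This paper considers the whole totally unimodular class: *Can the minimum spanning tree problem, or P(K), be expressed by a small totally unimodular program, if any auxiliary variables are permitted?* We measure size by the number of variables plus the sum of the absolute values of the integer right-hand sides. Our principal result is that on the complete graph the size must be at least $2^{cn^{1/3}}$. It covers capacitated networks, their duals and all other totally unimodular systems. In particular it excludes totally unimodular formulations in polynomially many 0–1 variables. It does not exclude a formulation with few variables and right-hand sides as large as the bound itself.

The proof uses Seymour's theorem [15], which decomposes a totally unimodular system into networks, dual networks and pieces of bounded rank. We attach a number, the *level*, to each part of the system. Single variables have level 0 and the whole system has level 1. A "primal" theorem shows that levels add across a network piece. A "dual" theorem shows that a dual network piece almost never produces a nonzero level from parts of level 0. These facts are incompatible in a small system.

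Section 2 contains the proof. Section 3 gives a network equivalent of P(K) for planar graphs, and Section 4 treats P(K) and one-trees on the complete graph.

## 2. Notation and Results

Let $V$ be the node set of the complete graph, with $|V|=n\ge4$. Let $P$ be the convex hull of the incidence vectors of its spanning trees. For nonempty $U\subseteq V$, let $E(U)$ be the set of edges inside $U$, and put
$$s_U(z)=|U|-1-z(E(U)).$$
This function is nonnegative on $P$. It vanishes at a tree exactly when $U$ is connected in that tree.

A *totally unimodular formulation* of a polytope is a set $Q=\{x\ge0:Ax=b\}$, with $A$ totally unimodular and $b$ integer, together with an affine map $x\mapsto z(x)$ of $Q$ onto the polytope. Its *size* $\sigma$ is the number of columns plus $\|b\|_1$. The coefficients of the map are unrestricted. Inequalities, bounds and free variables can be put in this form in the usual way, which preserves total unimodularity.

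Fix a formulation of $P$. Delete the zero columns of $A$ and the variables that vanish throughout $Q$, so that $Q$ contains a strictly positive point. For each tree $T$ choose a vertex $x^T$ of $Q$ that maps to $T$. It is integer, with entries at most $\sigma$. Write $x^w$ for the vertex chosen for the star centered at $w$. Note that $\sigma\ge\dim P\ge n$. Below, *polynomial* means at most $\sigma^{O(1)}$, with an absolute exponent.

By linear programming duality there are nonnegative row vectors $\ell_e$ and $r_U$ such that
$$\ell_e x=z_e(x),\qquad r_Ux=s_U(z(x))\qquad(x\in Q).$$
Thus $\ell_e$ vanishes on the support of $x^T$ if $e\notin T$, and $r_U$ vanishes on it if $U$ is connected in $T$. For an edge set $F$, let $\ell(F)=\sum_{e\in F}\ell_e$.

### Pieces and branches

We use Seymour's theorem [15] in the tree form of Dinitz and Kortsarz [3]. It states that a regular matroid is obtained by 1-, 2- and 3-sums along the edges of a tree of matroids, of total size polynomial in its number of elements. Each of these matroids is graphic, cographic, or obtained from the rank 5 matroid $R_{10}$ by deleting elements and adding parallel ones. Adjacent matroids share no element, one non-loop element, or a three-element circuit of both. Nonadjacent matroids share nothing.

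We regard vectors up to sign. A set of vectors is *graphic* if it can be identified linearly with the differences $e_i-e_j$ along the edges of a connected graph. It is *cographic* if it is indexed by the edges of a connected directed graph, and the coefficient vectors of its linear relations are exactly the differences of node potentials.

**Lemma 1.** After replacing $Ax=b$ by an equivalent system, there is a rooted tree of *pieces*, of polynomial total size, with the following properties.

(a) Each piece is a set of nonzero vectors, and all these vectors together form a totally unimodular matrix. Each column of $A$ is assigned to a piece containing it.

(b) Adjacent pieces share a set of *markers*. This set is empty, a single vector, or a *triangle* $d_1,d_2,d_3$ with $d_1+d_2+d_3=0$. The spans of the pieces on the two sides of the tree edge intersect in the span of the markers.

(c) Each piece is designated as graphic, cographic, or of rank at most 5.

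(d) In a cographic piece, each triangle shared with a lower piece consists of the three edges at a node of degree three. No two lower pieces have the same triangle.

**Proof:** Apply the quoted theorem to the matroid of $A$, but retain the shared elements. This replaces the sums by generalized parallel connections, which preserve regularity [2]. Two totally unimodular representations of a matroid have the same kernel up to signs of columns [13]. Representing the enlarged matroid therefore gives (a)–(c).

For (d) we refine the decomposition, much as Aprile and Fiorini do [1]. A cographic piece has no zero or parallel vectors, so its graph is 3-edge-connected, and a triangle is a cut of three edges. Two such cuts cannot cross. If they did, submodularity would give all four corners cuts of size three, whereas the cut sizes of two adjacent corners have odd sum.

Suppose a marker triangle is a cut with at least two nodes on each side. Contracting each side in turn gives two cographic pieces that share the triangle, with ranks adding to the old rank plus two. Every other marker set lies in one of them, because the cuts do not cross. Replace the old piece by these two. The sum over these pieces of the number of nodes minus two is unchanged, and each new piece has at least three nodes. Hence the process stops after polynomially many steps.

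Finally, hang lower pieces having a common triangle from a new graphic piece that consists of this triangle alone. ∎

The *lower branch* of a piece $q$ is the set of columns assigned to $q$ or to pieces below it. Its *upper branch* is the set of all other columns. Both have as markers the vectors that $q$ shares with its parent, and the root has none. A single column is also a branch, and is its own marker.

The *children* of $q$ are the columns assigned to $q$ and the lower branches of the pieces directly below $q$. The *branches at* $q$ are its children and its upper branch. They partition the columns.

The *load* of a branch $D$ is
$$a_D(x)=\sum_{j\in D}x_jA_j .$$
By Lemma 1(b), the loads of two solutions of $Ax=b$ differ by a vector in the span of the markers of $D$. For two trees this difference is an integer vector with entries at most $\sigma^2$ in absolute value, in a space of dimension at most two. So each branch has only polynomially many loads $a_D(x^T)$.

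A vector in the span of the markers *needs* no marker if it is zero. If it is nonzero and parallel to a marker, it needs that marker. Otherwise it needs all three.

**Lemma 2.** Let $\xi$ be supported on a branch $D$, with $A\xi$ in the span of the markers of $D$.

(a) Suppose the markers form a triangle and $A\xi=\alpha d_1-\beta d_2$ with $\alpha,\beta\ge0$. Then $\xi=\xi^0+\xi^1+\xi^2$, where each nonzero entry of each term has the sign of the corresponding entry of $\xi$, and
$$A\xi^0=0,\qquad A\xi^1=\alpha d_1,\qquad A\xi^2=-\beta d_2.$$

(b) If a row $pA$ vanishes on the support of $\xi$, then $p$ vanishes on the markers needed by $A\xi$.

**Proof:** A kernel vector of a totally unimodular matrix is a nonnegative combination of kernel vectors that agree with it in sign, have minimal support, and have entries $0,\pm1$. Apply this to $(\xi,-\alpha,\beta)$ on the columns of $D$ together with $d_1,d_2$.

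No term uses both markers. Such a term would give a vector $\xi'$ with $A\xi'=d_1-d_2=2d_1+d_3$. The support of $\xi'$ together with $d_1,d_3$ would then be a minimal dependent set with coefficients of absolute values 1 and 2, which is impossible. Grouping the terms proves (a).

Part (b) is immediate if at most one marker is needed. Otherwise number the markers so that $\alpha,\beta>0$, and apply (a). ∎

### Grouping the nodes

We next divide $V$ into groups, each of which contains a representative sample of the stars. The sampling step is the familiar halving of components in Borůvka's algorithm. Related sampling questions for colored edge sets are studied in [6].

**Lemma 3.** There is an absolute constant $C_0$ with the following property. If $h\ge1$ and $n\ge C_0h\log^2\sigma$, then there are vectors $o_D$, one for each branch, and a partition of $V$ into nonempty groups $X_0,\dots,X_h$, such that:

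(a) For every $D$ and $v$, the vector $o_D$ is an affine combination of the loads $a_D(x^w)$, $w\in X_v$.

(b) For a graphic piece $q$, let $\Gamma_q(x)$ be the graph formed by the markers needed by $a_D(x)-o_D$, as $D$ ranges over the branches at $q$. Put $b_q=b-\sum_D o_D$. Then $b_q$ is a linear combination of differences $e_i-e_j$ over a set of node pairs, called *free pairs*. For every $v$, each free pair is connected in $\bigcup_{w\in X_v}\Gamma_q(x^w)$.

**Proof:** Let $t$ be a sufficiently large constant times $\log\sigma$, and put $L=(h+1)t$. Place each element of $V$ independently and uniformly in one of $L$ cells. Each group is a union of $t$ cells.

Reveal the cells of one group successively. Given at least $L$ elements not yet revealed, the next cell contains one of them with probability at least $1/2$. We shall use this to make a polynomially bounded nonnegative integer decrease, in expectation, by a sixth of its value in each step. That integer is then zero after $t$ steps, except with probability $\sigma^{O(1)}(5/6)^t$. Only polynomially many such events occur below, so a suitable $t$ makes all of them hold together with positive probability.

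For (a), consider the $n$ points $a_D(x^w)$, counted with multiplicity. They lie in an affine plane. Choose an affine subspace $\Lambda$ of least dimension $d$ that contains at least $(d+1)n/3$ of them, and choose any $o_D\in\Lambda$. Every proper affine subspace of $\Lambda$, including the empty one, misses at least $n/3\ge L$ of the points in $\Lambda$. Until the revealed points in $\Lambda$ span it, their dimension therefore increases with probability at least $1/2$ per step. The missing dimension is at most three, so the preceding estimate applies. It also shows that the groups are nonempty.

For (b), call the elements $w\in V$ *colors*. Color $w$ partitions the nodes of $q$ into the components of $\Gamma_q(x^w)$. Since
$$b_q=\sum_D\bigl(a_D(x^w)-o_D\bigr),$$
the entries of $b_q$ sum to zero on each block of each color. Suppose $b_q\neq0$, and restrict these partitions to its support $\Omega$. None of them has a singleton block.

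Suppose some nonempty proper subset of $\Omega$ is a union of blocks for all but at most $L$ of the remaining colors. Discard the exceptional colors, and replace $\Omega$ by the smaller of this subset and its complement. Repeat while possible. There are $O(\log\sigma)$ repetitions, so some colors remain if $C_0$ is large enough. Their partitions still have no singletons, and hence $|\Omega|\ge2$. Every nonempty proper subset of the final $\Omega$ is crossed by blocks of more than $L$ remaining colors.

Now reveal a group, and join the blocks of its remaining colors as they appear. If $\Omega$ has $k\ge2$ components, each is joined to another in the next step with probability at least $1/2$. The expected decrease of $k-1$ is thus at least $k/4$, and the estimate shows that the group connects $\Omega$.

Declare one pair of nodes of $\Omega$ free. Identify these two nodes, add their entries of $b_q$, and merge their blocks in every color. Start again with all colors, and continue until the resulting vector is zero. This selects polynomially many pairs, independently of the random partition, and their differences span $b_q$. If the earlier pairs are connected by a group, then a connection after the identifications is also a connection before them. This proves (b). ∎

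### Test trees and levels

Put $\varepsilon=1/1000$. Assume that $h\ge2/\varepsilon$ and that Lemma 3 applies. Fix a spanning tree inside each group and one edge between each pair of groups.

A random *test tree* is formed as follows. Each $u\in\{1,\dots,h\}$ is independently marked with probability $1/2$, and independently chooses a uniform target $v\in\{1,\dots,h\}$. If $u$ is marked and its target is not, attach $X_u$ to $X_v$ and write $u\to v$. Otherwise attach $X_u$ to $X_0$. Call $u$ a *leaf* if no group is attached to $X_u$. In particular, $u\to v$ implies that $u$ is a leaf.

Put $\delta=e^{-\varepsilon h/64}$. A family of test trees is *popular* if its probability is at least $\delta$. A pair $(u,v)$ *occurs* in a family if $u\to v$ in one of its trees.

**Lemma 4.** All but at most $\varepsilon h^2$ of the $h^2$ ordered pairs occur in any popular family.

**Proof:** Let $\Phi$ be the set of missing pairs with distinct entries. Split the indices into $I$ and $I'$ so that at least a quarter of $\Phi$ lies in $I\times I'$. Let $m_v\le h$ count the pairs of this part that end at $v$.

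Given the marks on $I'$, the indices in $I$ act independently. The probability of avoiding $\Phi$ is therefore at most
$$\prod_{v\in I'}\frac{1+e^{-m_v/2h}}2\le\exp\Bigl(-\sum_v\frac{m_v}{8h}\Bigr)\le e^{-|\Phi|/32h}.$$
Hence $|\Phi|\le\varepsilon h^2/2$. There are also $h\le\varepsilon h^2/2$ diagonal pairs. ∎

For distinct $u,v\in\{1,\dots,h\}$, let $F_u$ be the set of edges leaving $X_u$, and let $F_{uv}$ be the set of edges between $X_u$ and $X_v$. Define
$$f_u=\ell(F_u)-r_{X_u}-r_{V\setminus X_u},$$
$$f_{uv}=\ell(F_{uv})+r_{X_u\cup X_v}-r_{X_u}-r_{X_v}.$$
Substituting the definition of $s_U$ shows that both rows have value 1 throughout $Q$. Since $Q$ has a positive point, we may write $f_u=p_uA$ and $f_{uv}=p_{uv}A$, with $p_{uv}=p_{vu}$ and $p_ub=p_{uv}b=1$. Moreover,
$$f_u-f_{uv}=\ell(F_u\setminus F_{uv})+r_{X_v}-r_{V\setminus X_u}-r_{X_u\cup X_v}.$$
Inspecting each term gives the following fact.

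**(1)** The row $f_u-f_{uv}$ vanishes on the support of $x^T$ if $u\to v$ in the test tree $T$. It also vanishes on the support of $x^w$ for every $w\in X_v$.

Call a vector $a$ *steady* if $p_ua$ has the same value for all but at most $2\varepsilon h$ indices $u$. That value is its *level*.

**(2)** If $p_ua=p_{uv}a$ for every pair occurring in some popular family, then $a$ is steady.

Indeed, $p_ua=p_va$ whenever both $(u,v)$ and $(v,u)$ occur. By Lemma 4 at most $2\varepsilon h^2$ ordered pairs fail this equality, so some index disagrees with at most $2\varepsilon h$ others.

To *prune* a family with respect to a list of events, repeatedly delete the trees of any event whose remaining probability is positive but less than $\delta$. This loses at most $\delta$ per event. Afterwards each event is empty or popular.

For a graphic piece $q$, let $\Gamma_q^+(T)$ be $\Gamma_q(x^T)$ with the free pairs added as edges. Prune the test trees with respect to two kinds of events:

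- a given branch has a given load;
- two given nodes of a graphic piece $q$ are connected in $\Gamma_q^+(T)$.

Call the remaining family $\mathcal T$. It has probability at least $1-\delta\sigma^{O(1)}$. By (1) and (2), every load of a tree in $\mathcal T$ is steady. We may therefore speak of the level of a branch in that tree.

**Lemma 5.** In every tree of $\mathcal T$, each single column has level 0, and the lower branch of the root has level 1.

**Proof:** The second statement is $p_ub=1$. For the first, suppose $x_j^T>0$. The trees with the same load on column $j$ form a popular family. By Lemma 4, all but at most $2\varepsilon h$ indices $u$ have two different targets occurring in this family.

For such a $u$, each edge of $F_u$ is absent from some tree of the family. Also $X_u$ and its complement are both connected in some tree of the family. Every term of $f_u$ therefore vanishes in column $j$. ∎

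### The primal and dual theorems

**Theorem 1** (Primal Pieces). Under the preceding assumptions, let $q$ be graphic or of rank at most 5. In every tree of $\mathcal T$, the level of the lower branch of $q$ is the sum of the levels of its children.

**Proof:** The loads of the upper and lower branches add to $b$, so their levels add to 1. It suffices to show that the levels of all branches at $q$ add to 1. Write $a_D=a_D(x^T)$.

By (1) and Lemma 3(a), $(p_u-p_{uv})o_D=0$ for all $u\ne v$. Thus $p_uo_D$ is independent of $u$, and each $a_D-o_D$ is steady.

Suppose $q$ has rank at most 5. Choose at most five of the vectors $a_D-o_D$ that span all the others. Outside their exceptional indices, at most $10\varepsilon h$ in all, every $p_ua_D$ is constant and hence equals its level. For such a $u$, the levels add to $p_ub=1$.

Now suppose $q$ is graphic. Let $x$ be either the vertex of a test tree with $u\to v$, or the vertex of a star centered in $X_v$. By Lemma 3(a) there is an affine combination $\bar x$ of the $x^w$, $w\in X_v$, with $a_D(\bar x)=o_D$. Apply (1) and Lemma 2(b) to the restriction of $x-\bar x$ to $D$. Doing so for each $D$ shows that $p_u-p_{uv}$ vanishes on every edge of $\Gamma_q(x)$.

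The case of stars and Lemma 3(b) show that every $p_u-p_{uv}$ vanishes on the differences of the free pairs. On these differences all the $p_u$ therefore agree.

It follows that if $i$ and $j$ are connected in $\Gamma_q^+(T)$ and $u\to v$ in $T$, then $p_u-p_{uv}$ vanishes on $e_i-e_j$. For $T\in\mathcal T$ this connection is a popular event, so $e_i-e_j$ is steady by (2).

For three nodes in one component, some index $u$ attains the levels of all three differences. These levels are therefore additive. They define a linear functional $\kappa$ on the span of the edges of $\Gamma_q^+(T)$.

Each $a_D-o_D$ is a combination of at most two of these edges, so its level is $\kappa(a_D-o_D)$. Also $\kappa$ agrees with $p_1$ on the free pairs, and hence on $b_q$. The sum of the levels is consequently
$$\sum_D p_1o_D+\kappa(b_q)=\sum_Dp_1o_D+p_1b_q=p_1b=1.\qquad∎$$

The dual case uses the standard fact that node potentials can be combined by pointwise minimum and maximum, written $\wedge$ and $\vee$. We combine a solution with $u\to v$ and a solution with $v\to u$ so that the connection between the two groups is counted more than once.

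**Theorem 2** (Dual Pieces). Under the preceding assumptions, let $q$ be cographic and let $a$ be a steady vector of level $\lambda\ne0$. Consider the trees of $\mathcal T$ in which the lower branch of $q$ has load $a$ and every child of $q$ has level 0. Their total probability is at most $\delta\sigma^{O(1)}$.

**Proof:** Call this family $\mathcal S$, and suppose it is nonempty.

*Step 1. Heights.* Subdivide the edges of the graph of $q$ so that each child has its own segment for each of its markers. Contract the edges used by no child. By Lemma 1(d), the three segments of a triangle can be placed next to their common node.

The *terminals* of a child with a triangle are the far ends $i_1,i_2,i_3$ of its segments. A child with one marker $d$ has as terminals the ends $i,j$ of its segment. A child with no marker is given one arbitrary terminal.

Fix $T_0\in\mathcal S$. For a function $y$ on the nodes, called a *height function*, define $a_C(y)$ for a child $C$ by adding to $a_C(x^{T_0})$ the vector
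$$\sum_k y(i_k)d_k,\qquad (y(i)-y(j))d,\qquad\text{or}\qquad0,$$
in the three respective cases.

The relations of a cographic piece are the potential differences. Hence $\sum_Ca_C(y)=a$ for every $y$. Conversely, each $T\in\mathcal S$ has a height function $y^T$ with $a_C(y^T)=a_C(x^T)$ for all $C$. By total unimodularity the load differences are integer combinations of markers with polynomially bounded coefficients. We may thus take the $y^T$ integer and polynomially bounded.

Prune $\mathcal S$ with respect to the events "$u$ is a leaf and the terminals of $C$ have given heights." There are polynomially many. It suffices to prove that nothing remains, so suppose otherwise, and keep the name $\mathcal S$. It is now popular. So is its subfamily in which a given $u$ is a leaf, whenever that subfamily is nonempty.

*Step 2. Solutions on a child.* Fix a child $C$ and put
$$g_u(y)=p_ua_C(y),\qquad g_{uv}(y)=p_{uv}a_C(y).$$
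These are affine functions of the terminal heights. Summed over all children, they give $p_ua$ and $p_{uv}a$, whatever $y$ is.

A *solution at* $y$ is a nonnegative vector $x$ on $C$ with load $a_C(y)$ and with $r_{X_i}x=0$ for every group. It is a *$u$-solution* if also $r_{V\setminus X_u}x=0$. The definitions of $f_u$ and $f_{uv}$ give
$$0\le\ell(F_{uv})x\le g_{uv}(y)\ \text{ for a solution},\qquad \ell(F_{uv})x\le g_u(y)\ \text{ for a $u$-solution}.\tag{3}$$

We have the following exchange property.

**(4)** Given solutions $x,x'$ at $y,y'$, there are solutions at $y\vee y'$ and $y\wedge y'$ whose sum is $x+x'$.

For a triangle, put $\Delta_k=y(i_k)-y'(i_k)$ and number the markers so that $\Delta_1\ge\Delta_3\ge\Delta_2$. Then
$$A(x-x')=(\Delta_1-\Delta_3)d_1-(\Delta_3-\Delta_2)d_2.$$
Replacing each $\Delta_k$ by its positive part leaves both coefficients between zero and their old values. By Lemma 2(a), we obtain a solution at $y\vee y'$ by adding suitable fractions of $\xi^1$ and $\xi^2$ to $x'$. Subtracting this solution from $x+x'$ gives one at $y\wedge y'$. With at most one marker, a fraction of $x-x'$ suffices.

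Consequently, any height function formed from some of the $y^T$ by $\wedge$ and $\vee$ has a solution supported within the supports of those trees. If $u$ is a leaf in all of them, this is a $u$-solution, and $g_u$ is nonnegative there. In particular $\lambda>0$, because some $u$ with $p_ua=\lambda$ is a leaf in $\mathcal S$.

*Step 3. Lowest heights.* Whenever the indicated subfamilies of $\mathcal S$ are nonempty, define:

- $J_u$, the pointwise minimum of $y^T$ over trees in which $u$ is a leaf;
- $J_{uv}$, the minimum over trees with $u\to v$;
- $J^u_{vw}$, the minimum over trees with $v\to w$ in which $u$ is a leaf.

Fix $u$ and $C$. For each terminal of $C$, pruning provides a popular subfamily in which $u$ is a leaf, all terminal heights of $C$ are fixed, and the height of this terminal equals that of $J_u$. Call $(v,w)$ *quiet* for $(u,C)$ if it occurs in each of these subfamilies and $g_v$ vanishes at each of their heights.

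There are at most three subfamilies, and $C$ has level 0 in each. So at most $3(\varepsilon+2\varepsilon)h^2=9\varepsilon h^2$ pairs are not quiet. For a quiet pair,
$$J^u_{vw}=J_u\ \text{ on the terminals of }C,\qquad g_v(J_u)=0.\tag{5}$$
To see this, take a tree with $v\to w$ from each subfamily. The minimum of their heights agrees with $J_u$ on the terminals, which gives the first assertion. In each tree $v$ is a leaf and $g_v=0$, so every term of $f_v$ vanishes on its support in $C$. Property (4) gives the second assertion.

*Step 4. A random choice.* Choose $u,v,w_1,\dots,w_{11},w'_1,\dots,w'_{11}$ independently and uniformly from $\{1,\dots,h\}$. Let $\mathcal G$ be the event that $p_ua=p_va=\lambda$ and that all of
$$J_{uv},\quad J_{vu},\quad J^v_{uw_i},\quad J^u_{vw'_i}$$
are defined. Steadiness and Lemma 4 give $\Pr(\mathcal G)\ge1-28\varepsilon$. On $\mathcal G$, (1) also gives $p_{uv}a=\lambda$. Put
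$$S_u=\bigvee_iJ_{uw_i},\qquad R_u=\bigvee_iJ^v_{uw_i},\qquad Y_u=J_{uv}\wedge S_u.$$
Define $S_v,R_v,Y_v$ symmetrically, using the $w'_i$. Then
$$J_u\le Y_u\le S_u\le R_u,\qquad J_v\le R_u,$$
and likewise with $u$ and $v$ interchanged. Both $R_u$ and $R_v$ are formed from trees in which $u$ and $v$ are leaves.

On each child we choose a $u$-solution at $Y_u$, and denote its value of $\ell(F_{uv})x$ by $\zeta_u(C)$. At $J_{uv}$ there is a $u$-solution for which this value is $g_u(J_{uv})$, since all trees involved have $u\to v$. If $J_{uv}\le S_u$ on the terminals, keep that solution. Otherwise exchange it, by (4), with a $u$-solution at $S_u$. By (3), the resulting solution at $Y_u$ loses at most $g_u(J_{uv}\vee S_u)$. Thus
$$\sum_C\zeta_u(C)\ge\lambda-L_u,$$
where $L_u$ is the sum of $g_u(J_{uv}\vee S_u)$ over the children of the second kind.

The join $J_{uv}\vee S_u$ is symmetric in the twelve indices $v,w_1,\dots,w_{11}$. On each child, at most three of them give a strict maximum at some terminal. Averaging over their order, whenever all twelve pairs occur and $p_ua=\lambda$, yields
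$$\mathbb E[L_u\mathbf 1_{\mathcal G}]\le 3\lambda/12=\lambda/4.\tag{6}$$
Define $\zeta_v(C)$ and $L_v$ in the same way.

Call $C$ *disturbed for* $u$ if some $(v,w'_i)$ is not quiet for $(u,C)$. Otherwise (5) shows that $R_v=J_u$ on its terminals and $g_v(J_u)=0$. Put
$$\eta_u(C)=g_u(S_u)+g_u(Y_u\wedge R_v)$$
if $C$ is disturbed for $u$, and $\eta_u(C)=0$ otherwise.

On undisturbed children $Y_u\wedge R_v=J_u$. Since the total of $g_u$ is the same at every height function,
$$\sum_C\eta_u(C)=\sum_{C\text{ disturbed for }u}\bigl(g_u(S_u)+g_u(J_u)\bigr).$$
The weights $g_u(S_u)+g_u(J_u)$ are nonnegative and have total $2\lambda$ over all children. They depend only on $u$ and the $w_i$. Given these indices, each child is disturbed with probability at most $99\varepsilon$. Therefore
$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_C\eta_u(C)\Bigr]\le198\varepsilon\lambda.\tag{7}$$
Define disturbance for $v$, and $\eta_v$, symmetrically.

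*Step 5. Combining the two directions.* Put $Y=Y_u\vee Y_v\vee(R_u\wedge R_v)$. We claim that on every child
$$g_{uv}(Y)\ge\zeta_u(C)+\zeta_v(C)-\eta_u(C)-\eta_v(C).\tag{8}$$
All comparisons in this step are made on the terminals of $C$.

Suppose $C$ is disturbed for neither index. Then
$$J_u\le Y_u\le R_u=J_v\le Y_v\le R_v=J_u.$$
These heights all coincide, and $g_u$ and $g_v$ vanish at them. Hence $\zeta_u=\zeta_v=0$, and (8) follows from (3).

In the remaining cases we may assume, after interchanging $u$ and $v$ if necessary, that $C$ is disturbed for $v$ and that $R_v>R_u$ on at most one terminal. If $C$ is undisturbed for $u$, this holds because $R_v=J_u\le R_u$. If it is disturbed for both, it can be arranged because there are at most three terminals.

First we show that $\zeta_v\le\eta_v$. Taking the minimum with $R_u$ lowers $Y_v$ and $S_v$ only at the possible exceptional terminal, and it lowers $S_v$ at least as much as $Y_v$. As $g_v$ is affine,
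$$g_v(Y_v)-g_v(Y_v\wedge R_u)\le\max\{0,\ g_v(S_v)-g_v(S_v\wedge R_u)\}\le g_v(S_v).$$
By (3), $\zeta_v\le g_v(Y_v)\le\eta_v$.

Next we show that $g_{uv}(Y)\ge\zeta_u-\eta_u$. If $C$ is undisturbed for $u$, then $Y=Y_u$ and (3) applies. Otherwise let $Z$ be either $R_v$ or $R_u\wedge R_v$. In both cases $Y_u\wedge Z=Y_u\wedge R_v$. Exchange the chosen solution at $Y_u$ with a $u$-solution at $Z$. By (3) and (4),
$$g_{uv}(Y_u\vee Z)\ge\zeta_u-g_u(Y_u\wedge R_v)\ge\zeta_u-\eta_u.$$
The two functions $Y_u\vee Z$ differ on at most one terminal, and $Y$ lies between them. The same bound therefore holds at $Y$. This proves (8).

Finally, sum (8) over the children. The left side sums to $\lambda$, so on $\mathcal G$
$$L_u+L_v+\sum_C\bigl(\eta_u(C)+\eta_v(C)\bigr)\ge\lambda.$$
Taking expectations and using (6), (7) and their symmetric forms gives $1-28\varepsilon\le\frac12+396\varepsilon$. This is false for $\varepsilon=1/1000$. ∎

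**Theorem 3** (Main Theorem). There is an absolute constant $c>0$ such that, for $n\ge4$, every totally unimodular formulation $\{x\ge0:Ax=b\}$ of the spanning tree polytope of the complete graph on $n$ nodes, with $b$ integer, satisfies
$$(\text{number of variables})+\|b\|_1\ \ge\ 2^{cn^{1/3}}.$$

**Proof:** Let $h$ be a sufficiently large constant times $\log\sigma$, and suppose $n\ge C_0h\log^2\sigma$. Then Lemma 3 and all the subsequent constructions apply.

Take $T\in\mathcal T$. By Lemma 5 there is a piece whose lower branch has nonzero level while all its children have level 0. By Theorem 1 this piece is cographic. Thus $T$ belongs to one of the polynomially many families bounded in Theorem 2. Including the trees removed in forming $\mathcal T$, we obtain
$$1\le e^{-\varepsilon h/64}\sigma^{O(1)}.$$
The exponent of $\sigma$ is absolute, since $h\le n\le\sigma$. This contradicts the choice of $h$. Hence $n=O(\log^3\sigma)$. ∎

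The theorem can also be stated for reductions that merely reproduce the optimal value.

**Corollary 1.** Suppose a fixed totally unimodular system with integer right-hand side is given an objective whose coefficients and constant term are affine functions of the edge weights. If its minimum equals the minimum spanning tree weight of the complete graph for all weights in $[1,2]$, then its size is at least $2^{cn^{1/3}}$.

**Proof:** Write the objective as $c_0(x)+\omega\cdot z(x)$, where $\omega$ is the weight vector and $c_0,z$ are affine. Let $Q'$ be the optimal face when all weights equal $3/2$. At these weights every tree is optimal. Comparing directional derivatives of the two optimal values shows that every linear function has the same minimum on $z(Q')$ as on $P$. Thus $z(Q')=P$. A face of $Q$ is obtained by deleting columns, so Theorem 3 applies. ∎

## 3. A Transportation Model for Planar Graphs

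The order constraint is not itself an obstacle to a network formulation. For planar graphs it can be added to the construction of Temperley and Williams [16, 18] by means of one extra destination.

Let $G$ be a connected planar graph. Draw it so that node 0 lies in the unbounded face of $G'=G-0$.

**Transportation Rule for P(K)**

1. Give one unit of supply to each node and each bounded face of $G'$.
2. Make each edge of $G'$ a destination that accepts at most one unit. Its endpoints may ship to it at the weight of the edge. Its incident bounded faces may ship to it at no cost.
3. Add one destination with demand exactly $K$. Each neighbor of node 0 may ship to it at the weight of its edge to node 0.

Let $z_e$ be the amount shipped along or to edge $e$ by its endpoints.

**Theorem 4** (Planar Graphs). For a connected planar graph $G$, the map $z$ takes this transportation polytope onto the convex hull of the spanning trees with order $K$ at node 0. The formulation has size linear in the size of $G$.

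**Proof:** The transportation polytope is integral, so it suffices to consider integer solutions. In such a solution each node other than 0 selects an incident edge. The selected edges are distinct, and exactly $K$ of them meet node 0.

Suppose that following the selections leads around a cycle of $G'$. The nodes of this cycle use all of its edges, and no node strictly inside it is adjacent to 0. The nodes and faces inside must therefore ship to edges strictly inside. By Euler's formula they outnumber those edges, a contradiction. Hence all selections lead to node 0 and form a spanning tree.

Conversely, direct a given tree toward node 0, and let each node select its outgoing edge. The unselected edges of $G'$ connect the dual graph, since the selected ones contain no cycle. Choose a dual spanning tree among them, rooted at the unbounded face. Let each bounded face ship to its parent edge. ∎

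## 4. Order-Constrained One-Trees and Other Extensions

A one-tree [9] is a spanning tree on the nodes other than node 1, together with two edges at node 1. In an order-constrained one-tree [7], that spanning tree has order at most $k$ at node 0. Both were introduced as relaxations of the traveling salesman problem.

**Corollary 2.** On the complete graph with $n$ nodes, totally unimodular formulations with integer right-hand sides have size

(a) at least $2^{c(n-K)^{1/3}}$ for the polytope of P(K), when $1\le K\le n-4$;

(b) $2^{\Omega(n^{1/3})}$ for one-trees, and for order-constrained one-trees with any $k\ge1$;

(c) $2^{\Omega(n^{1/3})}$ for spanning arborescences with a given root, when both directions of each edge are available.

**Proof:** Passing to a face or an affine image does not increase the size of a formulation.

For (a), forbid all but $K$ of the edges at node 0. Every feasible tree then contains these $K$ edges. Contracting them maps the feasible trees onto the spanning trees of the complete graph on $n-K$ nodes.

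For (b), discard the coordinates at node 1. In the order-constrained case, also forbid all but one of the remaining edges at node 0, and contract that edge.

For (c), forget the directions. Theorem 3 applies in each case. ∎

Thus the remark of Glover and Klingman holds on complete graphs when $n-K$ grows faster than $\log^3 n$, for all totally unimodular programs of polynomial size in our sense. It fails on planar graphs.

Two questions remain open. First, our proof uses the bound on $b$ to limit the numbers of loads and heights, and we have not proved a lower bound on the number of variables when $b$ is unrestricted. Second, growing a tree one node at a time gives a shortest path formulation on the subsets of $V$, of size $O(n^22^n)$. The logarithm of the least possible size therefore lies between $\Omega(n^{1/3})$ and $O(n)$, and its true order is not determined here.
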